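\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\BL}{d_{\mathrm{BL}}}
\newcommand{\hV}{\widehat V}
\newcommand{\hm}{\widehat\mu}
\newcommand{\risk}{\mathcal{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{Minimax robust dimension reduction\\ under a polynomial variance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slicing methods for dimension reduction rely on the linear design condition, and their resistance to outliers is usually assessed by influence functions and simulation. We determine how much resistance is possible when the predictor distribution is unknown and satisfies a polynomial variance condition instead. The condition holds under a Poincar\'e inequality, and for bounded linear images of independent sub-exponential variables, including discrete ones. A fraction $\e<1$ of the observations may be replaced by an adversary. With $\e$, the accuracy, the design constant and the number $K$ of indices fixed, our weighted slicing estimator needs time and sample size polynomial in the dimension $p$, and returns a subspace whose dimension is bounded independently of $p$. For every link and bounded continuous loss, its maximum risk comes arbitrarily close to a variational bound. Except at countably many $\e$, no estimator of a subspace of dimension $o(p)$ improves on this bound for all design constants, whatever its sample size. The breakdown point is the total variation distance of the response and the indices from independence. A second stage returns $K$ directions and, under a support condition and for small $\e$, recovers the whole central subspace to any fixed accuracy. The polynomials have very high degree, so the results describe what is attainable and are not a practical recipe.
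\end{abstract}

\noindent\textbf{Keywords:} Dimension reduction, linear design condition, contamination, breakdown point, Appell polynomials.

\section{Introduction}

A regression of a response $Y$ on a predictor $\X\in\R^p$ becomes much easier to study once $\X$ has been replaced by a few linear combinations. In the model of \citet{Li91}, nothing is lost by doing so because
\begin{equation}\label{eq:model}
Y\perp\!\!\!\perp \X\mid T,\qquad T=\B^\top(\X-\E\X),
\end{equation}
for a $p\times K$ matrix $\B$ with orthonormal columns. The link, that is, the conditional law of $Y$ given $T$, is unknown. The smallest column space for which \eqref{eq:model} holds, when there is one, is the central subspace \citep{Cook98}.

\citet{SWAR} estimate this space by slice weighted average regression (SWAR), which pools least squares slopes from slices of the response. They lower the weights of slices with high mean influence, and in their simulations this repairs most of the damage done by $2\%$ of outliers. Their work raises two questions. How much contamination can slicing and weighting withstand, and could any other method withstand more? And can this be achieved without the linear design condition, on which the validity of the slopes rests?

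Earlier work treats parts of these questions. For fixed $p$ and clean data, the linear design condition can be avoided by smoothing \citep{Xia07,MaZhu12}. For normal predictors there are polynomial time methods that tolerate adversarial responses \citep{DIKR25} and, for certain single-index links, a small fraction of outliers in both variables \citep{DCB26}. Beyond normality, polynomial regression predicts well without producing directions \citep{KKM13}, also under contamination when the clean design can be sampled \citep{KSTV25}. \citet{DKM26} study robust learning of multi-index models under log-concave designs. We know of no earlier determination of the minimax risk of dimension reduction for an unknown, non-normal design with outliers in both variables.

We give one for designs that satisfy the polynomial variance condition stated below. The answer has a simple interpretation. An adversary can conceal a part $W$ of the indices, $T=U+W$, if its budget suffices to make $W$ independent of $(Y,U)$. It can conceal nothing more from a weighted slicing method that runs in polynomial time at each fixed accuracy. This exact result concerns estimators that may return more than $K$ directions, and the worst case is taken over all finite design constants. For estimators with $K$ directions we prove an oracle inequality with a sharp constant and, under a support condition and for small contamination, recovery of the central subspace.

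Section \ref{sec:cond} reviews slicing and introduces the design condition. Section \ref{sec:method} presents the estimator and its main property. The minimax risk and breakdown point are found in Section \ref{sec:risk}, and the reduction to $K$ directions is made in Section \ref{sec:app}. A discussion follows in Section \ref{sec:disc}, and the proofs are in the Appendix.

\section{Dimension reduction methods and design conditions}\label{sec:cond}

After a fixed increasing transformation we may take $Y\in[0,1]$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\Pj_V$ for the orthogonal projection onto $V$, and $Pf=\int f\,dP$. The distance $\TV(P,Q)$ is the supremum of $|Pf-Qf|$ over measurable $f$ with values in $[0,1]$. Restricting to $1$-Lipschitz $f$ gives $\BL(P,Q)$.

\subsection{Slicing under the linear design condition}

Sliced inverse regression \citep[SIR,][]{Li91} and SWAR take the leading eigenvectors of a matrix $\sum_h\pi_h b_hb_h^\top$, where $\pi_h$ is the weight of slice $h$. For SIR, $b_h$ is a standardized slice mean. For SWAR it is a slice slope, as it is for the response-conditional least squares of \citet{KLV21}. These vectors give directions in the central subspace when $\E(\X\mid T)$ is linear in $T$. That is nearly true for most $\B$ in high dimensions \citep{HL93}, but it can fail for the $\B$ of interest. Even when it holds, directions can be missed, and a few outliers can ruin the estimate \citep{GHB02}.

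\subsection{The polynomial variance condition}

For a polynomial $F$ on $\R^p$, let $\nabla^jF$ be the tensor of its $j$th derivatives, with $\nabla^0F=F$.

\begin{condition}\label{PVC}
All moments of $\X$ are finite and, for every polynomial $F$,
\[
\E F(\X)^2\le \|F\|_\kappa^2:=\sum_{j\ge0}\kappa^{2j}\,|\E\nabla^jF(\X)|^2 .
\]
\end{condition}

We call $\kappa>0$ the design constant. The condition does not involve $\B$. Bounds in terms of expected derivatives are familiar from \citet{AW15} and \citet{KSS18}. The next lemma, proved in Appendix \ref{ap:design}, gives designs for which $\kappa$ does not grow with $p$.

\begin{lem}\label{lem:design}
\begin{enumerate}
\item[(a)] Condition \ref{PVC} holds if $\X$ satisfies the Poincar\'e inequality $\mathrm{Var}F(\X)\le\kappa^2\E|\nabla F(\X)|^2$.
\item[(b)] A vector in $\R^q$ with $\E e^{|\X|/\sigma}\le2$ satisfies it with $\kappa=16q\sigma$.
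\item[(c)] If $\X_1$ and $\X_2$ are independent and satisfy it with constant $\kappa$, then so does $(\X_1,\X_2)$. An affine image $\A\X_1+b$ satisfies it with constant $\kappa\|\A\|$.
\end{enumerate}
\end{lem}

Examples include strongly log-concave laws, Lipschitz images of normal vectors, and bounded linear images of independent binary, categorical or skewed sub-exponential variables. The linear design condition generally fails for these.

\subsection{Contamination}

A clean sample of size $n$ is drawn from the law $P$ of $(Y,\X)$, and $P_n$ is its empirical law. An adversary inspects it and replaces at most $\e n$ pairs by arbitrary points of $[0,1]\times\R^p$. We observe the result $\{y_i,x_i\}_{i=1}^n$. The unknown set of untouched indices is $G$. We are given $\alpha\in(0,1/2)$ with $\e\le1-\alpha$.

We use the following algorithm for the list-decoding problem of \citet{CSV17}.

\begin{lem}[\citealp{DKK20}]\label{lem:list}
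There is a polynomial time algorithm that takes $n$ vectors, $\alpha$ and $\sigma$, and returns $O(\alpha^{-2})$ vectors with the following property. If a subset of at least $\alpha n$ of the inputs has covariance matrix of norm at most $\sigma^2$, then one output is within $\rho\sigma$ of its mean, where $\rho=O\{\alpha^{-1/2}\log(1/\alpha)\}$.
\end{lem}

When no such subset exists, we stop the algorithm at its stated limits on time and list size. Running times count real arithmetic operations and eigendecompositions.

\section{Slice weighted Appell moments}\label{sec:method}

Hermite polynomials are the natural features for a normal design. Our method, slice weighted Appell moments (SWAM), learns substitutes for them from the contaminated data.

For a symmetric $j$-tensor $c$, write $c[t]=\langle c,t^{\otimes j}\rangle$. Given a centre $\hm$ and symmetric tensors $c_0=1$, $c_1=0$, $c_2,c_3,\dots$, define polynomials $a_j$, with values in the symmetric $j$-tensors, by
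\begin{equation}\label{eq:appell}
a_j(x)[t]=\sum_{i=0}^jc_{j-i}[t]\,\frac{\{t^\top(x-\hm)\}^i}{i!}.
\end{equation}
This is an Appell sequence: $\nabla_xa_j(x)[t]=t\,a_{j-1}(x)[t]$. By linearity, for a symmetric $j$-tensor $\Theta$ and $i\le j$,
\begin{equation}\label{eq:contract}
\nabla^i\langle\Theta,a_j\rangle\ \text{ is the contraction of $\Theta$ with $a_{j-i}$.}
\end{equation}
Condition \ref{PVC} therefore bounds the covariance of $a_j(\X)$ in terms of the means of $a_0,\dots,a_{j-1}$. Each $c_j$ can then be estimated in turn with an error that does not grow with $p$. The error need not be small.

The inputs are $K,\kappa,\alpha$ and an accuracy $\delta\in(0,\alpha/2)$. Put
\[
s=\frac{2(1+\rho)\kappa}{\sqrt\alpha},\quad
\lambda=2s\sqrt{\frac{2}{\alpha\delta}},\quad
\eta=\frac\delta9,\quad
J=\Big\lceil\frac{K\lambda^2}{\eta^2}\Big\rceil,\quad
k=4^N,\quad \tau=16^{-k}.
\]
The integer $N$ is defined in \eqref{eq:N}, and is at most polynomial in $K,\kappa,1/\alpha$ and $1/\delta$.

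\begin{description}
\item[Step 1.] Apply Lemma \ref{lem:list} to the $x_i$ with $\sigma_1$, where $\sigma_j=2\kappa s^{j-1}/\sqrt\alpha$. Each output starts a \emph{branch} with that output as $\hm$. For $j=2,\dots,k$ and each branch, apply the lemma with $\sigma_j$ to the tensors $a_j(x_i)$ computed with $c_j=0$. Each output extends the branch, with $c_j$ equal to minus that output. Carry out Steps 2--4 on every branch.

\item[Step 2.] Let $\phi_i=\big((2s)^{-j}a_j(x_i)\big)_{1\le j\le k}$ and $w_i=1$. While the largest eigenvalue of $n^{-1}\sum_iw_i\phi_i\phi_i^\top$ exceeds $1/\delta$, take a corresponding unit eigenvector $\theta$ and multiply each $w_i$ by
\[
1-\frac{\langle\theta,\phi_i\rangle^2}{\max_{i':w_{i'}>0}\langle\theta,\phi_{i'}\rangle^2}.
\]
Discard the branch if finally $\sum_iw_i<\alpha n/2$. Otherwise let $D$ be the probability law with masses proportional to $w_i$ at the $(y_i,x_i)$, and set $V_0=\{0\}$.

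\item[Step 3.] Given $V_l$, use grids to cut $[0,1]$ and the ball $\{u\in V_l:|u|^2\le\lambda^2\dim(V_l)/\eta\}$ into pieces of diameter at most $\eta$. Slice the data by the pieces that contain $y_i$ and $\Pj_{V_l}(x_i-\hm)$. Observations outside the ball form one further slice.

\item[Step 4.] For each slice with $D$-probability $\pi_h>0$, let $\mathbf m_{hj}$ be the $D$-mean of $a_j$ within it, arranged as a $p\times p^{j-1}$ matrix. Form
\[
\mathbf R=\sum_h\pi_h\sum_{j=1}^k\lambda^{-2j}\,\mathbf m_{hj}\mathbf m_{hj}^\top .
\]
Let $V_{l+1}$ be spanned by $V_l$ and the eigenvectors of $\mathbf R$ with eigenvalue above $\tau$. Repeat Steps 3--4 until $V_J$ is obtained.

\item[Step 5.] Return the sum $\hV$ of the spaces $V_J$ from the retained branches.
\end{description}

The main property of SWAM is that whatever it leaves out behaves like independent noise in the weighted data. No regression model is assumed. The proof is in Appendix \ref{ap:main}.

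\begin{thm}\label{thm:main}
There are constants $C$ and $d$, depending only on $K,\kappa,\alpha,\delta$, such that SWAM runs in time polynomial in $n$ and $p^k$, $\dim\hV\le d$, and the following holds. Suppose that Condition \ref{PVC} holds and $n\ge Cp^{2k}$. With probability at least $1-\delta$, for every contamination with $\e\le1-\alpha$, some retained branch has
\begin{equation}\label{eq:weights}
\sum_{i\in G}(1-w_i)\le\delta n
\end{equation}
and the following property. For every $p\times K$ matrix $\B$ with $\|\B\|\le1$ there is a subspace $V\subseteq\hV$ such that $U=\B^\top\Pj_V\X$ and $W=\B^\top(\I-\Pj_V)\X$ satisfy
\begin{equation}\label{eq:decouple}
\BL\big(D_{Y,U,W},\,D_{Y,U}\otimes D_W\big)\le\delta .
\end{equation}
Here subscripts denote laws under $D$. Moreover, for all $L\ge1$ and all $L$-Lipschitz $f$ with values in $[0,1]$,
\begin{equation}\label{eq:clean}
Pf(Y,U,W)\le(D_{Y,U}\otimes D_W)f+\e+3L\delta .
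\end{equation}
\end{thm}

\begin{remark}
Several ingredients are borrowed. Appell polynomials of a Poincar\'e law are the adjusted polynomials that \citet{LL22} use for clustering. Step 2 is a spectral filter in the manner of \citet{DKKLMS16}. Slicing again on the directions already found is used for normal designs by \citet{CKM21} and \citet{DIKR25}. The proof selects one round by a pigeonhole argument, as in the regularity lemma of \citet{AFKS00}. Analyses for normal designs rely on known orthogonal polynomials and on the independence of orthogonal projections. Here Step 1 replaces the first, and \eqref{eq:decouple} replaces the second.
\end{remark}

\section{Maximum risk and breakdown}\label{sec:risk}

Fix a law $\Pi$ for $(Y,T)$ under which $\E T=0$ and $|T|$ has a finite exponential moment. The link need not be smooth. Let $\mathcal P_p(\Pi,\kappa)$ consist of the laws on $[0,1]\times\R^p$ that satisfy Condition \ref{PVC} and \eqref{eq:model}, for some $\B$, with $(Y,T)\sim\Pi$.

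\subsection{The minimax risk}

We judge a subspace by how well it serves on clean data. Let $\mathcal A$ be a compact convex subset of a Euclidean space, and let $\ell(y,t,a)\in[0,1]$ be a continuous loss for actions $a\in\mathcal A$. Put
\[
\risk_L(V)=\inf_q\,P\ell\{Y,T,q(\Pj_V\X)\},
\]
where $q$ ranges over $L$-Lipschitz maps into $\mathcal A$, or over measurable maps if $L=\infty$. This covers prediction of $Y$ and reconstruction of $T$. Our upper bound uses a finite $L$, which matters for discrete designs, and our lower bound allows $L=\infty$.

A \emph{splitting} $\nu$ is a law of $(Y,U,W)$ on $[0,1]\times\R^K\times\R^K$ such that, with $T=U+W$, we have $(Y,T)\sim\Pi$ and $Y\perp\!\!\!\perp U\mid T$. Its cost and risk are
\[
c(\nu)=\inf_{Q,A}\TV(\nu,Q\otimes A),\qquad
\risk(\nu)=\inf_{q\text{ measurable}}\nu\,\ell\{Y,T,q(U)\},
\]
where $Q$ is any law for $(Y,U)$ and $A$ is any law for $W$. Define
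\begin{equation}\label{eq:b}
b(\e)=\sup\{\risk(\nu):c(\nu)\le\e\}.
\end{equation}
This does not involve $p$. It is nondecreasing, so it equals its left limit $b(\e-)$ for all but countably many $\e$.

\begin{thm}\label{thm:minimax}
Fix $\Pi$, $\ell$, $\e\in(0,1)$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] For every $\kappa$ and admissible $\alpha$ there are $L<\infty$ and $\delta_0>0$ such that SWAM with $\delta\le\delta_0$ satisfies
\[
\E\,\risk_L(\hV)\le b(\e)+\gamma
\]
for all $p$, all $n\ge Cp^{2k}$, all $P\in\mathcal P_p(\Pi,\kappa)$ and all adversaries.
\item[(b)] There are $\kappa$, $c_0>0$ and $n_0$ such that, for all $n,p\ge n_0$, every estimator $\widetilde V$ with $\dim\widetilde V\le c_0p$ satisfies
\[
\E\,\risk_\infty(\widetilde V)\ge b(\e-)-\gamma
\]
for some $P\in\mathcal P_p(\Pi,\kappa)$ and some adversary.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{ap:minimax}. The estimator in (b) may know $\Pi$, $\ell$ and $\e$, and may use unlimited data and computation. SWAM uses neither the link nor the loss. They affect only how small $\delta$ must be.

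\subsection{The breakdown point}

We say that an estimate has broken down when it is asymptotically orthogonal to $\B$. The level at which this happens is the cost of the splitting $U=0$,
\[
\e^*=\inf_{Q,A}\TV(\Pi,Q\otimes A),
\]
where now $Q$ is a law for $Y$ and $A$ is a law for $T$.

\begin{cor}\label{cor:bd}
If $\e<\e^*$, then for every $\kappa$ there is $c_0>0$ such that, for all small $\delta$ and $n\ge Cp^{2k}$, SWAM has $\|\Pj_{\hV}\B\|\ge c_0$ with probability at least $1-\delta$, uniformly over $p$, $\mathcal P_p(\Pi,\kappa)$ and adversaries. If $\e>\e^*$, there is a $\kappa$ such that, for any estimators of dimension $o(p)$, some laws in $\mathcal P_p(\Pi,\kappa)$ and adversaries make $\E\|\Pj_{\widetilde V}\B\|^2\to0$ as $n,p\to\infty$.
\end{cor}

\subsection{Some examples}

\textit{Case 1: No noise and a continuous response.} Suppose that $Y=g(T)$ has no atoms. For any $Q$ and $A$, the set $\{(y,t):y=g(t),\ Q\{y\}=0\}$ has probability one under $\Pi$ and zero under $Q\otimes A$. Hence $\e^*=1$.

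\medskip
\noindent\textit{Case 2: A threshold.} Let $T$ be uniform on $(-2,2)$, $Y=I(T>0)$, $\mathcal A=[0,1]$ and $\ell=|y-a|$. The risk is the misclassification rate, and
\[
b(\e)=\min(3\e/2,\,1/2).
\]
For the upper bound, let $\TV(\nu,Q\otimes A)=\e'$. With respect to a common measure in $u$, let $f_y(u)$ and $q_y(u)$ be the densities of $(Y,U)$ under $\nu\wedge(Q\otimes A)$ and $Q$. With $\zeta(u)=A\{w:u+w>0\}$ we have $f_1\le\zeta q_1$ and $f_0\le(1-\zeta)q_0$. The Cauchy--Schwarz inequality gives
\[
f_0+f_1+2\min(f_0,f_1)\le(\sqrt{f_0}+\sqrt{f_1})^2\le q_0+q_1 .
\]
Thus $\int\min(f_0,f_1)\le\e'/2$, and the rule $I(f_1>f_0)$ has error at most $\e'/2+\e'$ under $\nu$.

For the lower bound, let $\e\le1/3$ and mix three laws.
\begin{enumerate}
\item[(i)] With probability $1-2\e$, $U$ is uniform on $\{1/2<|u|<3/2\}$ and $W=\pm1/2$ with an independent fair sign.
\item[(ii)] With probability $\e$, $U$ is uniform on $(-1/2,1/2)$ and $W$ is as in (i).
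\item[(iii)] With probability $\e$, $T$ is uniform on $\{1<|t|<2\}$, $U=\mathrm{sign}(T)/2-T$ and $W=T-U$.
\end{enumerate}
This is a splitting with risk $3\e/2$. Let $A$ be uniform on $\pm1/2$, and let $Q$ mix the laws of $(Y,U)$ in (i) and (ii) with weights $1-2\e$ and $2\e$. Then $Q\otimes A$ dominates components (i) and (ii), so the cost is at most $\e$.

\section{Some applications with $K$ directions}\label{sec:app}

Since $\dim\hV$ is bounded, a search over $K$ directions within $\hV$ is possible in polynomial time. The proofs for this section are in Appendix \ref{ap:app}.

\subsection{Fitting an index model}

Let $\mathcal F$ be a family of $L$-Lipschitz functions $f:[0,1]\times\R^K\to[0,1]$, $L\ge1$, that is closed under translation of the second argument. Typically $f(y,t)$ is the loss incurred by a candidate link that has an intercept. Put $\risk(f,\B)=Pf(Y,\B^\top\X)$.

Fix a finite $(\delta/3)$-net $\mathcal F_0\subseteq\mathcal F$ for the supremum norm on $[0,1]\times\{|t|^2\le3K\lambda^2/\delta\}$, whose members we assume can be evaluated. Take also a $\delta/(3L\lambda)$-net, in Frobenius norm, of the $p\times K$ matrices $\A$ with $\|\A\|\le1$ and columns in $\hV$. The candidates are the functions $f\{y,\A^\top(x-\hm)\}$, with $f$ and $\A$ in these nets and $\hm$ the centre of a branch. Their number is bounded independently of $n$ and $p$. Choose the candidate with the smallest unweighted average over the observed data, and write it as $\widehat f(y,\widehat\B^\top x)$ with $\widehat f\in\mathcal F$.

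\begin{thm}\label{thm:oracle}
Suppose that Condition \ref{PVC} holds, $n\ge Cp^{2k}$ and $\e\le1-\alpha$. Whether or not \eqref{eq:model} holds, with probability at least $1-\delta$,
\[
\risk(\widehat f,\widehat\B)\le\inf_{f\in\mathcal F,\ \|\B\|\le1}\risk(f,\B)+2\e+6L\delta .
\]
\end{thm}

The infimum is over directions in all of $\R^p$. The proof freezes the omitted part of the index at a constant, a device used for normal halfspaces by \citet{DKKTZ21}.

The factor $2$ cannot be reduced, by the usual two-point argument. Take $\mathcal F=\{y,1-y\}$ and let $Y$ be Bernoulli$(1/2\pm\e')$ independently of $\X$, with $\e'<\e\le1/2$. For large $n$, both laws can be contaminated to look like a fair coin, and the wrong choice costs $2\e'$.

\subsection{Recovering the central subspace}

Even the existence of the central subspace needs an assumption on the support of $\X$. We use a uniform version of the convex support condition of \citet{Cook98}.

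\begin{condition}\label{supp}
We have $p\ge2K$, and for every $p\times2K$ matrix $\mathbf O$ with orthonormal columns, the law of $\mathbf O^\top(\X-\E\X)$ belongs to a fixed family $\mathcal C$. This family is compact in total variation. Each member has a density that is positive almost everywhere on an open convex set and zero elsewhere.
\end{condition}

Given Condition \ref{PVC} and a fixed $\sigma>0$, this holds if $\X$ contains an independent additive $N(0,\sigma^2\I)$ term. It also holds if $\X$ is log-concave with covariance at least $\sigma^2\I$. In both cases the marginals lie in a weakly compact family on which weak convergence implies convergence in total variation; see \citet{CS10} for the second.

\begin{thm}\label{thm:cs}
Fix $\Pi,\kappa,\mathcal C$ and $\gamma>0$. Suppose that no proper subspace $S\subset\R^K$ has $Y\perp\!\!\!\perp T\mid\Pj_ST$. There are $\e_1>0$, $\delta$ and $\mathcal F$, not depending on $p$, with the following property. Run the procedure of Theorem \ref{thm:oracle} with $\alpha=1/4$, and let $\widehat S$ be a $K$-dimensional space containing the columns of $\widehat\B$. If $P\in\mathcal P_p(\Pi,\kappa)$ satisfies Condition \ref{supp}, $n\ge Cp^{2k}$ and $\e\le\e_1$, then
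\[
\|\Pj_{\widehat S}-\B\B^\top\|\le\gamma
\]
with probability at least $1-\gamma$.
\end{thm}

The family $\mathcal F$ corresponds to least squares regression of finitely many powers of $Y$ with a Lipschitz link. No condition on inverse moments is needed, so symmetric links are covered.

\section{Discussion}\label{sec:disc}

Over designs with a finite design constant, slicing and weighting give as much protection against contamination as any method of reducing to a small subspace. The linear design condition is not needed. Unlike SWAR, the method weights individual observations, and it slices on the reduced predictors as well as on the response.

There are three limitations. First, the degree $k$ is exponential in a polynomial of $1/\delta$, and our bound on $d$ is an iterated exponential. Some dependence of the exponent on the problem appears unavoidable: even for clean normal data, statistical query algorithms need arbitrarily high powers of $p$ for suitable links \citep{DPLB24}. Second, Condition \ref{PVC} and the linear design condition are not nested. Multivariate $t$ predictors satisfy only the latter. Third, Theorem \ref{thm:minimax} takes the worst case over designs, and a smaller risk may be possible for a particular design or a fixed $\kappa$. The exact minimax risk among estimators with just $K$ directions remains open.

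\appendix

\section{Proof of Lemma \ref{lem:design}}\label{ap:design}

For (a), we have $\E F^2\le(\E F)^2+\kappa^2\sum_i\E(\partial_iF)^2$. Apply the same inequality to each derivative, and continue until the derivatives vanish.

For (b), scale so that $\sigma=1$. For complex $z$ with $|z|\le1/4$, Jensen's inequality gives $|\E e^{z^\top\X}-1|\le2^{1/4}-1<1/2$ and $\|e^{z^\top\X}\|_{L^2}\le2^{1/4}$. Expand $e^{z^\top x}/\E e^{z^\top\X}=\sum_\beta z^\beta A_\beta(x)$ over multi-indices $\beta$. Cauchy's estimate on the polydisc of radius $1/(4\sqrt q)$ gives $\|A_\beta\|_{L^2}\le3(4\sqrt q)^j$ when $\beta$ has order $j$.

Since $\E\partial^{\beta'}A_\beta=I(\beta=\beta')$, we have $F=\sum_\beta(\E\partial^\beta F)A_\beta$. Indeed, a polynomial whose expected derivatives all vanish is zero. Hence
\[
(\mathrm{Var}F)^{1/2}\le3\sum_{j\ge1}(4q)^j|\E\nabla^jF|
\le\frac3{\sqrt{15}}\Big\{\sum_{j\ge1}(16q)^{2j}|\E\nabla^jF|^2\Big\}^{1/2}.
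\]

For (c), apply the condition to one block and then the other. This gives
\[
\E F^2\le\sum_{i,j}\kappa^{2(i+j)}|\E\nabla_1^i\nabla_2^jF|^2\le\|F\|_\kappa^2 .
\]
The statement on affine images follows from the chain rule. \qed

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

\subsection{From Appell moments to independence}

\begin{lem}\label{lem:mom}
Let $(a_j)$ be a sequence \eqref{eq:appell} on $\R$ with centre zero. Suppose that $\|a_j(Z)\|_{L^2}\le\lambda^j$ for $j\le k$. Then there are numbers $g_i$ with $|g_i|\le(6\lambda)^i$ such that, for $i\le k$,
\begin{equation}\label{eq:inv}
\frac{Z^i}{i!}=\sum_{j=0}^ig_{i-j}\,a_j(Z),\qquad \frac{\|Z^i\|_{L^2}}{i!}\le\frac65(6\lambda)^i .
\end{equation}
\end{lem}

\begin{proof}
Let $\sum g_iz^i$ be the formal reciprocal of $\sum c_iz^i$. This gives the identity, with $g_0=1$ and $g_1=0$. The bounds on $g_0,\dots,g_i$ imply the bound on $\|Z^i\|_{L^2}$ by summing a geometric series.

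Suppose that the bounds hold below some $i\ge2$. Apply Cauchy--Schwarz to $Z^{\lfloor i/2\rfloor}Z^{\lceil i/2\rceil}$ and use $\binom{i}{\lfloor i/2\rfloor}\ge2$. We get $|\E Z^i|/i!\le\frac12(\frac65)^2(6\lambda)^i$. Taking expectations in the identity now gives $|g_i|\le(\frac{18}{25}+\frac15)(6\lambda)^i\le(6\lambda)^i$.
\end{proof}

Put $r=\lambda\sqrt{8K/\eta}$ and $\sigma=\eta/(16\sqrt K)$. Let $N$ be the least positive integer with
\begin{equation}\label{eq:N}
\Big(\frac{r+1}\sigma\Big)^K\Big[2\cdot4^{-2^N}+2^{K/2}\exp\Big\{-\Big(\frac{\sigma N}{96\lambda}\Big)^2\Big\}\Big]\le\frac\eta2 .
\end{equation}
Recall that $k=4^N$ and $\tau=16^{-k}$. It is essential that $\lambda$ does not depend on $k$.

\begin{lem}\label{lem:indep}
Let $A=\sum_h\pi_hA_h$ be a finite mixture of finitely supported laws on $\R^K$, and let $(a_j)$ be a sequence \eqref{eq:appell} on $\R^K$ with centre zero. Suppose that, for all unit $v$ and $1\le j\le k$,
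\[
A\big(a_j[v]^2\big)\le\lambda^{2j},\qquad\sum_h\pi_h(A_ha_j[v])^2\le\tau\lambda^{2j}.
\]
Then $\sum_h\pi_h\BL(A_h,A)\le\eta$.
\end{lem}

\begin{proof}
Let $\psi_h$ be the characteristic function of $A_h$ minus that of $A$. Regard $\psi=(\psi_h)$ as taking values in $L^2(\pi)$, with norm $\|\cdot\|_\pi$. Fix a unit $v$ and put
\[
u_i(t)=\frac{\|(d/dt)^i\psi(tv)\|_\pi}{i!\,(6\lambda)^i}.
\]
Conditioning on $h$ and centring is a contraction in $L^2$. So $\|\psi\|_\pi\le1$, and Lemma \ref{lem:mom} gives $u_i(t)\le2$ for all $t$ and $i\le k$. In the identity \eqref{eq:inv} the constant term cancels on centring, so $u_i(0)\le\sqrt\tau=4^{-k}$.

Say that $t$ is \emph{$q$-flat} if $u_i(t)\le2\cdot4^{i-q}$ for all $i\le q$. Thus $0$ is $k$-flat. Let $t$ be $q$-flat, with $q$ even and $2\le q\le k$, and let $|t'-t|\le1/(48\lambda)$. Taylor's theorem with the remainder at order $q$ gives, for $i\le q/2$,
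\[
u_i(t')\le\sum_{j=i}^q\binom ji8^{-(j-i)}\,2\cdot4^{j-q}
\le2\cdot4^{i-q}\,2^{i+1}\le2\cdot4^{i-q/2}.
\]
So $t'$ is $(q/2)$-flat. After $N$ such steps, and since $v$ was arbitrary,
\begin{equation}\label{eq:cf}
\|\psi(\xi)\|_\pi\le2\cdot4^{-2^N}\qquad\text{for }|\xi|\le N/(48\lambda).
\end{equation}

For each $h$, take a $1$-Lipschitz $f_h$ with values in $[0,1]$, and consider $\sum_h\pi_h|(A_h-A)f_h|$. Multiply each $f_h$ by a $1$-Lipschitz cutoff that is one for $|w|\le r$ and zero for $|w|\ge r+1$. This changes the sum by at most $2K\lambda^2/r^2=\eta/4$. The products are $2$-Lipschitz, so convolving them with $N(0,\sigma^2\I)$ changes the sum by at most $4\sigma\sqrt K=\eta/4$.

The products have integrals at most $(2r+2)^K$. By Fourier inversion, the remaining sum is at most $\{(r+1)/\sigma\}^K\,\E\|\psi(Z/\sigma)\|_\pi$, where $Z\sim N(0,\I_K)$. This is at most $\eta/2$ by \eqref{eq:cf}, \eqref{eq:N} and $\Pr(|Z|>t)\le2^{K/2}e^{-t^2/4}$.
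\end{proof}

\subsection{The clean sample}

\begin{lem}\label{lem:sample}
If $n\ge Cp^{2k}$, then with probability at least $1-\delta$ both of the following hold.
\begin{enumerate}
\item[(a)] $P_nF^2\le2\|F\|_\kappa^2$ for every polynomial $F$ of degree at most $k$.
\item[(b)] For every $p\times2K$ matrix with $\|\A\|\le1$, the laws of $(Y,\A^\top\X)$ under $P_n$ and $P$ are within $\delta$ in $\BL$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(a_j^*)$ be the sequence \eqref{eq:appell} with centre $\E\X$, and with the $c_j$ chosen recursively so that $\E a_j^*=0$ for $j\ge1$. Comparing expected derivatives gives $F=\sum_j\langle\E\nabla^jF,a_j^*\rangle$. Thus $F=\langle\theta,\phi^*\rangle$, where $\phi^*=(\kappa^{-j}a_j^*)_{0\le j\le k}$ and $|\theta|=\|F\|_\kappa$. Condition \ref{PVC} says that $\|P\phi^*\phi^{*\top}\|\le1$.

By Lemma \ref{lem:mom}, with $\kappa$ in place of $\lambda$, each central moment of $v^\top\X$ is bounded uniformly over unit $v$ and $p$. So is $\E a_j^*[v]^4$. By polarization, the entries of $\phi^*$ have bounded fourth moments. There are at most $(k+1)p^k$ entries, and hence
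\[
\E|(P_n-P)\phi^*\phi^{*\top}|^2\le\E|\phi^*|^4/n\le C'p^{2k}/n .
\]
Markov's inequality gives (a) with probability at least $1-\delta/2$.

For (b), we may centre $\X$, since $\BL$ is invariant under translation. Given (a), both laws move by at most $2\kappa|\A-\A'|$ when $\A$ is changed to $\A'$. It therefore suffices to obtain distance $\delta/2$ on a net of $e^{C''p}$ matrices. For fixed $\A$ we have $\E|\A^\top\X|^2\le2K\kappa^2$. Cutting a large ball into finitely many small cells shows that the expected distance tends to zero with $n$, uniformly in $\A$, $P$ and $p$. By the bounded differences inequality, the distance exceeds its mean by $\delta/4$ with probability at most $e^{-n\delta^2/8}$. A union bound finishes the proof.
\end{proof}

The rest of the argument is deterministic on this event. In particular, it applies to polynomials and matrices that depend on the data.

\subsection{Steps 1 and 2}

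We show that some branch has $|Pa_j|\le s^j$ for all $j\le k$. This is true for $j=0$. Suppose that it holds below $j$. For a unit symmetric tensor $\Theta$, let $F=\langle\Theta,a_j-Pa_j\rangle$. This does not depend on the constant still to be chosen, which is $c_j$, or $\hm$ when $j=1$. By \eqref{eq:contract} and $s\ge2\kappa$,
\[
\|F\|_\kappa^2\le\sum_{i=1}^j\kappa^{2i}s^{2(j-i)}\le\tfrac43\kappa^2s^{2j-2}.
\]
Since $|G|\ge\alpha n$, Lemma \ref{lem:sample}(a) shows that the average of $F^2$ over $G$ is at most $\sigma_j^2$. Thus the inputs indexed by $G$ have covariance of norm at most $\sigma_j^2$, and their mean is within $\sigma_j$ of the population mean. By Lemma \ref{lem:list}, one extension has $|Pa_j|\le(1+\rho)\sigma_j=s^j$.

On this branch, \eqref{eq:contract} gives $\|\langle\Theta,a_j\rangle\|_\kappa^2\le\frac43s^{2j}|\Theta|^2$. For a unit vector $\theta=(\theta_1,\dots,\theta_k)$ it follows that
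\[
\Big\{\frac1n\sum_{i\in G}\langle\theta,\phi_i\rangle^2\Big\}^{1/2}\le\sqrt{8/3}\,\sum_{j\ge1}2^{-j}|\theta_j|<1 .
\]
In each pass of Step 2, the weight removed from $G$ is therefore at most $\delta$ times the total weight removed. Summing over the passes gives \eqref{eq:weights}. The branch is retained because $\alpha-\delta\ge\alpha/2$. Each pass sets another weight to zero, so there are at most $n$ passes.

On every retained branch, the stopping rule gives
\begin{equation}\label{eq:Dbound}
D\langle\Theta,a_j\rangle^2\le\frac{2}{\alpha\delta}(2s)^{2j}|\Theta|^2\le\lambda^{2j}|\Theta|^2\qquad(1\le j\le k).
\end{equation}

\subsection{Steps 3 to 5}

By \eqref{eq:Dbound}, $\pi_h|\mathbf m_{hj}|^2\le\lambda^{2j}$. If round $l$ has $H_l$ slices, then $\mathrm{tr}\,\mathbf R\le kH_l$, and so $\dim V_{l+1}\le\dim V_l+kH_l/\tau$. The number $H_l$ is bounded in terms of $\dim V_l$, $\lambda$ and $\eta$. The numbers of rounds and branches do not depend on $n$ or $p$. This proves the claims about dimension and running time.

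Now take the branch found above and any $\B$ with $\|\B\|\le1$. Write $\Pj_l=\Pj_{V_l}$. The spaces are nested, so some $l<J$ has
\[
|(\Pj_{l+1}-\Pj_l)\B|^2\le K/J .
\]
Let $V=V_l$. Translations do not affect \eqref{eq:decouple}, so we compute $U$ and $W$ from $\X-\hm$. Put $\mathbf C=(\I-\Pj_{l+1})\B$ and $W'=\mathbf C^\top(\X-\hm)$. By \eqref{eq:Dbound} with $j=1$, $D|W-W'|^2\le\lambda^2K/J\le\eta^2$.

By \eqref{eq:appell}, the polynomials $a_j(\X)[\mathbf Cv]$, $v\in\R^K$, form a sequence of the same kind in $W'$, with centre zero. For unit $v$, the vector $\mathbf Cv$ has length at most one and is orthogonal to $V_{l+1}$. Therefore
\[
\sum_h\pi_h\lambda^{-2j}\,\mathbf m_{hj}[\mathbf Cv]^2\le(\mathbf Cv)^\top\mathbf R\,(\mathbf Cv)\le\tau .
\]
Together with \eqref{eq:Dbound}, this shows that Lemma \ref{lem:indep} applies to the laws of $W'$ in the slices of round $l$.

The slice outside the ball has probability at most $\eta$, by Markov's inequality. Within any other slice, $(Y,U)$ varies by at most $2\eta$. Replace $(Y,U)$ by one representative per slice, and $W$ by $W'$. This moves each of the two laws in \eqref{eq:decouple} by at most $4\eta$. The resulting laws are within $\eta$ by Lemma \ref{lem:indep}. Since $9\eta=\delta$, \eqref{eq:decouple} follows.

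Finally, both $D$ and $P_n$ dominate the measure with masses $w_i/n$ at the observations in $G$. By \eqref{eq:weights}, $\TV(D,P_n)\le\e+\delta$. The matrix $[\Pj_V\B,(\I-\Pj_V)\B]$ has norm at most one, so Lemma \ref{lem:sample}(b) and \eqref{eq:decouple} give \eqref{eq:clean}. \qed

\section{Proofs for Section \ref{sec:risk}}\label{ap:minimax}

\subsection{Proof of Theorem \ref{thm:minimax}(a)}

Apply Theorem \ref{thm:main} to the true $\B$, and centre $U$ and $W$ under $P$. Their law together with $Y$ is then a splitting $\nu$ with $\nu|U|^2\le K\kappa^2$. A translate of a product law is a product law. So \eqref{eq:clean} gives $Q$ and $A$ such that
\[
\nu f\le(Q\otimes A)f+\e+3L\delta
\]
for all $L\ge1$ and all $L$-Lipschitz $f$ with values in $[0,1]$. Call a splitting with these two properties \emph{$\delta$-feasible}.

\begin{lem}\label{lem:limit}
If $\nu_i$ is $\delta_i$-feasible and $\delta_i\to0$, then a subsequence converges weakly to a splitting $\nu$ with $c(\nu)\le\e$.
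\end{lem}

\begin{proof}
The $\nu_i$ are tight, and any limit $\nu$ has $(Y,T)\sim\Pi$. For bounded continuous $f$ and $g$, put $\bar f(T)=\E\{f(Y)\mid T\}$. The identity $\nu_i\{f(Y)g(T,U)\}=\nu_i\{\bar f(T)g(T,U)\}$ passes to the limit, because $\bar f$ can be approximated by bounded continuous functions in $L^1$ of the fixed law of $T$. Hence $\nu$ is a splitting.

Along a further subsequence, $Q_i$ and $A_i$ converge vaguely to measures $Q$ and $A$ of mass at most one. Then $\nu f\le(Q\otimes A)f+\e$ for all compactly supported Lipschitz $f$ with values in $[0,1]$. So the positive part of $\nu-Q\otimes A$ has mass at most $\e$. This remains true when mass is added to make $Q$ and $A$ probability laws, and it then says that $\TV(\nu,Q\otimes A)\le\e$.
\end{proof}

We claim that, for some integer $i$, every $(1/i)$-feasible splitting admits an $i$-Lipschitz rule $q(U)$ with risk at most $b(\e)+\gamma/2$. If not, take a counterexample $\nu_i$ for each $i$, and a limit $\nu$ from Lemma \ref{lem:limit}. Then $\risk(\nu)\le b(\e)$. Any measurable rule can be approximated in probability by Lipschitz maps, which may be projected onto $\mathcal A$. So some Lipschitz rule has risk below $b(\e)+\gamma/2$ under $\nu$. By weak convergence the same holds under $\nu_i$ far along the subsequence, a contradiction.

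Since $U$ is a $1$-Lipschitz function of $\Pj_{\hV}\X$, we may take $L=i$ and $\delta_0=\min(1/i,\gamma/2,\alpha/4)$. The event on which Theorem \ref{thm:main} fails adds at most $\delta$ to the expected risk. \qed

\subsection{Proof of Theorem \ref{thm:minimax}(b)}

We hide $W$ among many independent decoys. Choose a splitting $\nu$ with $\risk(\nu)\ge b(\e-)-\gamma/3$, and laws $Q,A$ with $\TV(\nu,Q\otimes A)<\e$. Two modifications preserve this strict inequality. First, replace $U$ by $U\,I(|U|\le r)$ for a large $r$, keeping $T$ and redefining $W=T-U$. This cannot lower the risk, and $(U,W)$ now has an exponential moment. Second, replace $A$ by $(1-\zeta)A'+\zeta N(0,\I_K)$, where $A'$ is a compactly supported approximation to $A$ and $\zeta>0$ is small.

Let $q=\lfloor p/K\rfloor-1$. For $1\le j\le q$, define $P_j$ by drawing $(Y,U,W)\sim\nu$ and setting
\[
\X=\sqrt2\,(U,Z_1,\dots,Z_q,0).
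\]
Here $Z_j=W$, the other $Z_i$ are independent draws from $A$, and zeros fill the remaining coordinates. Let $\B$ equal $\I_K/\sqrt2$ in the blocks of $U$ and $Z_j$, and zero elsewhere. Then $\B^\top\X=T$. By Lemma \ref{lem:design}, $P_j\in\mathcal P_p(\Pi,\kappa)$ with $\kappa$ independent of $p$ and $j$.

Define $P_0$ in the same way, but with $(Y,U)\sim Q$ and all the $Z_i$ drawn independently from $A$. Then $\TV(P_j,P_0)=\TV(\nu,Q\otimes A)<\e$. The adversary couples each clean observation maximally with a draw from $P_0$, and makes the replacements if there are at most $\e n$ of them. For large $n$, uniformly in $p$ and $j$, the law of the data is within $\gamma/3$ of $P_0^n$ in total variation. It remains to show that, for each fixed $V$ with $\dim V\le c_0p$, the average over $j$ of $\risk_\infty(V)$ under $P_j$ is at least $\risk(\nu)-\gamma/3$.

Write $\Pj_V\X=\M_0U+\sum_i\M_iZ_i$, where the columns of each $\M_i$ lie in $V$. If the term $\M_jW$ were omitted under $P_j$, we would have a function of $U$ plus independent noise, and every rule would have risk at least $\risk(\nu)$. We bound the change in total variation caused by this omission.

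Let $S\subseteq\{1,\dots,q\}$ contain each index independently with probability $\zeta$. For $i\ne j$, let $Z_i$ come from the normal component of $A$ exactly when $i\in S$. With $+$ denoting the Moore--Penrose inverse, put
\[
\Gamma_j=\sum_{i\in S\setminus\{j\}}\M_i\M_i^\top,\qquad
h_j=\mathrm{tr}\big\{\M_j^\top(\Gamma_j+\M_j\M_j^\top)^{+}\M_j\big\}.
\]
These leverages satisfy $\sum_{j\in S}h_j\le\dim V$, and $h_j$ is independent of the event $j\in S$. Hence
\[
\frac1q\sum_j\E h_j\le\bar h:=\frac{\dim V}{\zeta q}.
\]
We have $\M_j\M_j^\top\preceq h_j(\Gamma_j+\M_j\M_j^\top)$. If $h_j\le1/2$, it follows that $\M_j\M_j^\top\preceq2h_j\Gamma_j$. Then $\M_jw=\Gamma_j^{1/2}z$ for some $z$ with $|z|^2\le2h_j|w|^2$. So, for every value of $h_j$,
\[
\TV\{N(\M_jw,\Gamma_j),N(0,\Gamma_j)\}\le2h_j+\sqrt{h_j}\,|w| .
\]
Condition on $S$, on $(Y,U,W)$ and on the non-normal decoys. The omission changes the law of $(Y,T,\Pj_V\X)$ by at most $2\bar h+\bar h^{1/2}\,\E|W|$ on average over $j$. This is at most $\gamma/3$ when $c_0$ is small and $p$ is large. \qed

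\subsection{Proof of Corollary \ref{cor:bd}}

Let $\e<\e^*$. For small $\delta$, $\nu|U|^2$ is bounded away from zero over $\delta$-feasible splittings. Otherwise Lemma \ref{lem:limit} would show that the splitting $U=0$ has cost at most $\e$. The splitting produced by SWAM has $\nu|U|^2\le K\kappa^2\|\Pj_{\hV}\B\|^2$, which proves the first claim.

Let $\e>\e^*$. Use the construction above with $W=T$, $\X=(Z_1,\dots,Z_q,0)$, and $\B$ equal to the identity in block $j$ and zero elsewhere. For any fixed $V$, the average over $j$ of $|\Pj_V\B|^2$ is at most $\dim(V)/q$. The data are within $o(1)$ of $P_0^n$ in total variation, which proves the second claim. \qed

\section{Proofs for Section \ref{sec:app}}\label{ap:app}

\subsection{Proof of Theorem \ref{thm:oracle}}

Work on the event of Lemma \ref{lem:sample}, with the branch of Theorem \ref{thm:main}. Fix $f$ and $\B$, and put $F(y,x)=f(y,\B^\top x)$. The function $f(y,u+w)$ is $2L$-Lipschitz. By \eqref{eq:decouple}, and by averaging over $D_W$, there is a $w_0$ with
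\[
Df(Y,U+w_0)\le DF+2L\delta .
\]
Here $U=(\Pj_V\B)^\top\X$, and the columns of $\Pj_V\B$ lie in $\hV$. Absorb $w_0$ and the centring at $\hm$ into $f$, and pass to the two nets. By \eqref{eq:Dbound} with $j=1$, changing the matrix costs at most $\delta/3$, and the region not covered by $\mathcal F_0$ has probability at most $\delta/3$. So some candidate $F'$ has $DF'\le DF+3L\delta$.

Let $\bar P$ be the unweighted empirical law of the observed data, and let $\widehat F$ be the chosen candidate. Since $0\le F,F'\le1$,
\[
\bar P\widehat F\le\bar PF'\le\frac1n\sum_i\{w_iF(y_i,x_i)+1-w_i\}+3L\delta\le P_nF+\e+\delta+3L\delta .
\]
The last step uses \eqref{eq:weights} on $G$ and bounds every other term by one. We also have $P_n\widehat F\le\bar P\widehat F+\e$. By Lemma \ref{lem:sample}(b), $P\widehat F\le P_n\widehat F+L\delta$ and $P_nF\le PF+L\delta$. Combining these gives $P\widehat F\le PF+2\e+6L\delta$. \qed

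\subsection{Proof of Theorem \ref{thm:cs}}

We may assume that some law satisfies the hypotheses. By Condition \ref{supp}, $T$ has a density that is positive almost everywhere on an open convex set $\Omega$ and zero elsewhere. This set is the interior of the support, so it is determined by $\Pi$.

Put $g_m(t)=\E\{(Y,\dots,Y^m)\mid T=t\}$. Let $N_m$ be the space of directions in which the distributional derivative of $g_m$ vanishes on $\Omega$. These spaces decrease with $m$. Suppose that some $v\ne0$ lies in all of them. Since $\Omega$ is convex, each $g_m$ is then almost everywhere a function of the projection onto $v^\perp$. Moments determine laws on $[0,1]$, so this contradicts the hypothesis on $\Pi$. We can therefore fix $m$ with $N_m=\{0\}$. Write $g=g_m$.

We claim that there is $c_1>0$, depending only on $\Pi,\mathcal C,\gamma$, such that
\begin{equation}\label{eq:sep}
\E|g(T)-q(\Pj_S\X)|^2\ge c_1
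\end{equation}
for all measurable $q$ into $[0,1]^m$ and all $K$-dimensional $S$ with $\|\Pj_S-\B\B^\top\|>\gamma$.

Suppose instead that the left side tends to zero along a sequence of laws, subspaces and rules. Choose $\mathbf O_i$ whose first $K$ columns span $S_i$ and whose range contains that of $\B_i$. Along a subsequence, the law of $\mathbf O_i^\top(\X-\E\X)$ converges in total variation to some $\Lambda\in\mathcal C$, and $\mathbf G_i=\mathbf O_i^\top\B_i\to\mathbf G$. The matrix $\mathbf G$ has orthonormal columns. Its lower $K\times K$ block has norm at least $\gamma$, because $\|\Pj_S-\B\B^\top\|=\|(\I-\Pj_S)\B\|$.

Under $\Lambda$, the law of $\mathbf G_i^\top z$ converges in total variation to that of $T$, which is also the law of $\mathbf G^\top z$. Approximating $g$ by bounded continuous functions shows that $g(\mathbf G_i^\top z)\to g(\mathbf G^\top z)$ in $L^2(\Lambda)$. Hence $g(\mathbf G^\top z)$ is an $L^2(\Lambda)$ limit of functions of the first $K$ coordinates, and so is itself such a function. Take $v$ in the span of the last $K$ coordinates with $\mathbf G^\top v\ne0$. The derivative of $g(\mathbf G^\top z)$ in direction $v$ vanishes on the interior of the support of $\Lambda$, which $\mathbf G^\top$ maps onto $\Omega$. So $\mathbf G^\top v\in N_m$, a contradiction. This proves \eqref{eq:sep}.

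Let $\mathcal F$ consist of the functions $m^{-1}|(y,\dots,y^m)-q(t)|^2$, with $q$ an $L_0$-Lipschitz map into $[0,1]^m$. They share a Lipschitz constant $L\ge1$. Choose $L_0$ so that one such $q$ has $\E|g(T)-q(T)|^2\le c_1/2$. By \eqref{eq:model} and Theorem \ref{thm:oracle}, with probability at least $1-\delta$ the fitted link satisfies
\[
\E|g(T)-\widehat q(\widehat\B^\top\X)|^2\le c_1/2+m(2\e+6L\delta),
\]
where the expectation is over a new clean observation. For small $\e_1$ and small $\delta\le\gamma$, the right side is below $c_1$. The theorem now follows from \eqref{eq:sep}. \qed

\begin{thebibliography}{99}\small

\bibitem[Adamczak and Wolff(2015)]{AW15} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 531--586.

\bibitem[Alon et al.(2000)]{AFKS00} Alon, N., Fischer, E., Krivelevich, M. and Szegedy, M. (2000). Efficient testing of large graphs. \emph{Combinatorica} 20, 451--476.

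\bibitem[Charikar et al.(2017)]{CSV17} Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.

\bibitem[Chen et al.(2021)]{CKM21} Chen, S., Klivans, A. R. and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. \emph{FOCS}.

\bibitem[Cook(1998)]{Cook98} Cook, R. D. (1998). \emph{Regression Graphics}. Wiley, New York.

\bibitem[Cule and Samworth(2010)]{CS10} Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.

\bibitem[Damian et al.(2024)]{DPLB24} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.

\bibitem[Das et al.(2026)]{DCB26} Das, S., Chatterjee, S. and Batra, J. (2026). Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.

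\bibitem[Diakonikolas et al.(2025)]{DIKR25} Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

\bibitem[Diakonikolas et al.(2016)]{DKKLMS16} Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.

\bibitem[Diakonikolas et al.(2020)]{DKK20} Diakonikolas, I., Kane, D. M. and Kongsgaard, D. (2020). List-decodable mean estimation via iterative multi-filtering. \emph{NeurIPS}. arXiv:2006.10715.

\bibitem[Diakonikolas et al.(2021)]{DKKTZ21} Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}.

\bibitem[Diakonikolas et al.(2026)]{DKM26} Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

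\bibitem[Gather et al.(2002)]{GHB02} Gather, U., Hilker, T. and Becker, C. (2002). A note on outlier sensitivity of sliced inverse regression. \emph{Statistics} 36, 271--281.

\bibitem[Hall and Li(1993)]{HL93} Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.} 21, 867--889.

\bibitem[Kane et al.(2013)]{KKM13} Kane, D. M., Klivans, A. R. and Meka, R. (2013). Learning halfspaces under log-concave densities: polynomial approximations and moment matching. \emph{COLT}.

\bibitem[Klivans et al.(2025)]{KSTV25} Klivans, A. R., Stavropoulos, K., Tian, K. and Vasilyan, A. (2025). The power of iterative filtering for supervised learning with (heavy) contamination. \emph{NeurIPS}.

\bibitem[Klock et al.(2021)]{KLV21} Klock, T., Lanteri, A. and Vigogna, S. (2021). Estimating multi-index models with response-conditional least squares. \emph{Electron. J. Stat.} 15, 589--629.

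\bibitem[Kothari et al.(2018)]{KSS18} Kothari, P. K., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. \emph{STOC}.

\bibitem[Li(1991)]{Li91} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

\bibitem[Liu and Li(2022)]{LL22} Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}.

\bibitem[Ma and Zhu(2012)]{MaZhu12} Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.} 107, 168--179.

\bibitem[Masioti et al.(2022)]{SWAR} Masioti, M., Davies, J., Shaker, A. and Prendergast, L. A. (2022). Slice weighted average regression. arXiv:2209.04616.

\bibitem[Xia(2007)]{Xia07} Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. \emph{Ann. Statist.} 35, 2654--2690.

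\end{thebibliography}

\end{document}
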